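# Optimistic Agents and Pessimistic Restarts: Near-Minimax Reinforcement Learning for Rare Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-critical controllers are judged by failures that almost never occur during training. If the best policy fails with probability $p^\star$, existing reinforcement learning (RL) guarantees need at least of order $1/p^\star$ trajectories to compete with it. We remove this *curse of rarity* for simulators that can be restarted from states they have already visited. Our algorithm, Split-UCRL, pairs an optimistic agent with a pessimistic adversary whose only power is to restart the simulator. For diffusions with an unknown $d$-dimensional linear drift, it certifies a policy that fails with probability at most $(1+\epsilon)p^\star$ after $\tilde O(d^2\log^2(1/p^\star)/\epsilon^2)$ rollouts. The failure event and the policy class are arbitrary. In discrete time, the bound gains a factor $\kappa$, the largest factor by which one transition can raise the conditional failure probability. Both bounds are optimal up to logarithms of these parameters, whereas $\Omega(d^2/(p^\star\epsilon^2))$ rollouts are necessary without restarts. We obtain corresponding exponential improvements for entropic risk and conditional value-at-risk.

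## 1. Introduction

The safer a controller becomes, the harder it is to improve from data. Consider learning a load-shedding rule for a power network from a black-box simulator. One rule may cause a blackout once in $10^8$ runs and another once in $10^9$. The difference matters, yet a million runs will most likely show no blackout under either. Liu and Feng (2024) call this obstacle the *curse of rarity* and pose it as a central challenge for learning-based autonomy.

Simulation offers a classical remedy, *splitting*: store a trajectory when it gets closer to failure, and restart from there. Its guarantees concern a fixed policy and require a good measure of closeness to failure. That measure depends on the unknown dynamics and changes with the policy. RL theory handles unknown dynamics and policy search, but its guarantees cost at least $1/p^\star$. To our knowledge, it has been open whether a policy can be learned to relative accuracy at a cost polylogarithmic in $1/p^\star$.

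We determine this cost using the principle behind RH-UCRL (Curi, Bogunovic and Krause, 2021). That algorithm solves robust RL by letting an agent plan in the best plausible model and a training adversary respond in the worst one. Our problem has no adversarial input, so we build the adversary out of restarts. It splits trajectories according to the failure probability predicted by the *pessimistic* model. We prove that any model predicting a smaller failure probability, in relative terms, can be told apart from the pessimistic one by this short experiment. Each round therefore either certifies the agent's policy or is informative about the dynamics.

**Main contributions.** (i) We bound the *relative* difference between two failure probabilities by the ordinary Hellinger distance of an experiment with $O(\kappa\log(1/p^\star))$ rollouts. (ii) We derive regret and sample-complexity guarantees for any calibrated model, with no Lipschitz, coverage or small-noise assumption. (iii) For linear models, we show that the minimax number of rollouts is
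$$\tilde\Theta\big(\kappa\, d^2\log^2(1/p^\star)/\epsilon^2\big),$$
where $\kappa=1$ for diffusions, and that restarts are indispensable. (iv) We instantiate the algorithm for three risk criteria. The guarantees are statistical: like Curi et al. (2021), we assume that planning in a given set of models can be carried out.

## 2. Related Work

**Risk-Sensitive RL.** For entropic risk, Fei et al. (2020) prove that an exponential dependence on the risk parameter is unavoidable, and Essakine and Vernade (2026) give tight rates for policy identification. An exponential dependence persists with a generative model (Mortensen and Talebi, 2025; Bahrami et al., 2026). For conditional value-at-risk (CVaR) at level $q$, minimax rates correspond to order $1/q$ samples (Wang, Kallus and Sun, 2023). Small-loss bounds (Wang, Zhou et al., 2023) reach relative error $\epsilon$ after order $1/(p^\star\epsilon^2)$ episodes. The lower bounds in this literature do not restrict $\kappa$, so they are consistent with our results.

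**Rare-Event Simulation.** Splitting goes back to Kahn and Harris (1951). Its efficiency depends on the importance function, the ideal choice being the conditional failure probability, or *committor* (Garvels et al., 2002; Dean and Dupuis, 2009). Lucente et al. (2021) learn this function from data and evaluate the result empirically. Cheng and Weare (2024) bound the relative asymptotic variance of temporal-difference prediction for a fixed finite chain, given starting states that cover the space. Frank et al. (2008) study RL when the simulator exposes the rare-event probability as a tunable parameter.

It is known that rejection sampling with the exact committor produces exact conditioned paths, and our Lemma 3 is a version of this fact. Rohatgi et al. (2025) and Golowich et al. (2026) analyze samplers that are given an approximate committor. Our Assumption 1 is the condition that Golowich et al. call action-level coverage.

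**Provable Exploration.** Hallucinated control is due to Curi, Berkenkamp and Krause (2020). Optimistic learners are also paired with pessimistic opponents by Wei et al. (2017), Bogunovic et al. (2018) and Jin et al. (2022). Restarts help with value-function approximation under additive error (Yin et al., 2022; Mhammedi et al., 2024). Foster et al. (2025) use them to learn an exponential tilt of one fixed base policy. In our problem, an agent works against the tilt.

## 3. Problem Statement

We consider a controlled system over a horizon $H$. A *context* $z=(y,a)$ consists of the history $y$ so far and the current action $a$. Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We treat two kinds of models $g$, each with a local distance $D$.

- **Chains.** Time is discrete, and $g(\cdot\mid z)$ is the law of the next observation in a standard Borel space. This includes episodic Markov decision processes. We set $D(g,g';z)=\mathrm{Hel}(g(\cdot\mid z),g'(\cdot\mid z))$.
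- **Diffusions.** Time is continuous, and we observe $dY_h=g(z_h)\,dh+dW_h$ in $\mathbb R^m$. The drift $g$ is bounded and measurable, and the law of $Y$ is defined by Girsanov's theorem. The physical state may be any known function of the history. We set $D(g,g';z)=\frac12\|g(z)-g'(z)\|$.

The true model $f$ is *unknown*. A policy maps histories to actions, and $\Pi$ is an arbitrary class of policies. A complete trajectory incurs a known measurable loss $\ell\in[0,1]$, which may depend on the policy. The main example is the indicator of failure. We define
$$p(g,\pi)=\mathbb E^{g,\pi}[\ell],\qquad p^\star=\inf_{\pi\in\Pi}p(f,\pi),\qquad L=\lfloor\log_2(1/p^\star)\rfloor+1 .$$
We suppose that $p^\star>0$. The learner need not know its value.

The *committor* of $(g,\pi)$ is the martingale $M_h=\mathbb E^{g,\pi}[\ell\mid\text{history up to }h]$. For a chain, we call $(g,\pi)$ *$\kappa$-gradual* if $M_{h+1}\le\kappa M_h$ almost surely for all $h$. For a diffusion, $M$ is continuous by martingale representation, and we call every pair $1$-gradual.

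**Assumption 1** (Gradual risk). For a known $\kappa\ge1$, the pair $(f,\pi)$ is $\kappa$-gradual for every $\pi\in\Pi$.

For diffusions this is no restriction, and we take $\kappa=1$. For chains it holds, for instance, whenever all nonzero transition probabilities are at least $1/\kappa$.

**Learning protocol.** A *rollout* starts at the initial state or at a prefix of an earlier trajectory. It runs the true system with fresh noise, under a policy and until a stopping time chosen by the learner. The learner cannot set the state or the noise. We count rollouts, each of which has length at most $H$, and group them into *episodes* $t=1,2,\dots$.

**Performance metric.** Given $\epsilon\in(0,1]$, the goal is to output a policy $\hat\pi$ with
$$p(f,\hat\pi)\le(1+\epsilon)\,p^\star. \tag{1}$$
For the policies $\pi_t$ used in training, we also consider the relative regret $R_T=\sum_{t\le T}\big(1-p^\star/p(f,\pi_t)\big)$.

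**Statistical Model.** From the first $t-1$ episodes, the learner computes a model $\mu_{t-1}$, an uncertainty function $\sigma_{t-1}$, and a scale $\beta_t\ge1$ that is nondecreasing in $t$.

**Assumption 2** (Calibrated model). With probability at least $1-\delta$, we have $D(f,\mu_{t-1};z)\le\beta_t\sigma_{t-1}(z)$ for all $t$ and $z$.

Appendix C constructs such estimators for linear models.

## 4. The Splitting UCRL Algorithm (Split-UCRL)

### 4.1 Optimistic and Pessimistic Risk Evaluation

The plausible models at episode $t$ are
$$\mathcal M_t=\{g:\ D(g,\mu_{t-1};z)\le\beta_t\sigma_{t-1}(z)\ \text{for all } z\}.$$
For diffusions, these are the drifts $\mu_{t-1}+2\beta_t\sigma_{t-1}\eta$, where $\eta$ is a hallucinated control with $\|\eta\|\le1$. The agent selects its policy optimistically. The adversary then evaluates that policy pessimistically:
$$(\pi_t,f_t^{(o)})\in\arg\min_{\pi\in\Pi,\ g\in\mathcal M_t}p(g,\pi), \tag{2a}$$
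$$f_t^{(p)}\in\arg\max\{p(g,\pi_t):\ g\in\mathcal M_t,\ (g,\pi_t)\text{ is $\kappa$-gradual}\}. \tag{2b}$$
We denote the two optimal values by $p_t^{(o)}$ and $p_t^{(p)}$, and their relative gap by $\Delta_t=1-p_t^{(o)}/p_t^{(p)}$.

### 4.2 The Algorithm

Let $(g,\pi)$ be $\kappa$-gradual, with committor $M$ and $M_0=p(g,\pi)>0$. We cut a trajectory into stages at the times when $M$ doubles:
$$\tau_0=0,\qquad \tau_j=H\wedge\inf\{h\ge\tau_{j-1}:M_h\ge2M_{\tau_{j-1}}\}.$$
Put $K=\lfloor\log_2(1/M_0)\rfloor+1$. Since $M\le1<2^KM_0$, we have $\tau_K=H$. The adversary accepts stage $j$ with probability
$$\alpha_j=1\wedge\frac{M_{\tau_j}}{2\kappa M_{\tau_{j-1}}},\qquad 0/0:=0 .$$

> **Algorithm 1.** $\mathrm{Split}(g,\pi)$
>
> 1. Let the checkpoint be the initial state, and set $j=1$.
> 2. While $j\le K$, for at most $\lfloor4\kappa K\rfloor$ iterations:
>    - Run the system under $\pi$ from the checkpoint until $\tau_j$.
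>    - With probability $\alpha_j$, make the resulting history the checkpoint and increase $j$ by one.
> 3. Return all rollouts, accepted or not, with the acceptance decisions.

A rollout from a checkpoint at time $H$ is empty. The model $g$ only determines when to stop and what to accept. The transitions come from the simulator.

At episode $t$, **Split-UCRL** solves (2). If
$$p_t^{(p)}\le(1+\epsilon)\,p_t^{(o)}, \tag{3}$$
it outputs $\hat\pi=\pi_t$. Otherwise it runs $\mathrm{Split}(f_t^{(p)},\pi_t)$ and updates the statistical model. It halts arbitrarily if (2b) is infeasible or has value zero, which happens only when calibration fails.

### 4.3 Practical Implementation

For a Markov diffusion and a fixed Markov policy, the two evaluations are optimal control problems in $\eta$. Their Hamilton–Jacobi–Bellman equations add the term $\mp2\beta_t\sigma_{t-1}\|\nabla V\|$ to the backward equation of $\mu_{t-1}$. We make no claim about the cost of solving them.

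We state the results for exact, measurably selected optimizers, but the proofs need less. The set $\mathcal M_t$ may be replaced by any subset that contains $f$, such as a parametric confidence set. If (2) is solved only up to a factor $1+\xi\le2$, the stopping bound holds with $L+1$ in place of $L$, and (1) holds with the factor $(1+\xi)^2(1+\epsilon)$.

### 4.4 Theoretical Analysis

All proofs are in the appendices. The analysis rests on the following inequality.

**Lemma 1** (Relative simulation lemma). *Let $(g,\pi)$ be $\kappa$-gradual with $p(g,\pi)>0$, and let $g'$ be any model. Let $\mathsf P^{g}$ and $\mathsf P^{g'}$ be the laws of the output of $\mathrm{Split}(g,\pi)$ when the simulator follows $g$ and $g'$, respectively. Then*
$$\Big(1-\frac{p(g',\pi)}{p(g,\pi)}\Big)_+^2\le48K\,\mathrm{Hel}^2(\mathsf P^g,\mathsf P^{g'}).$$

The lemma is one-sided: the experiment designed for $g$ exposes models that predict *less* risk than $g$. This is why the adversary uses the pessimistic model.

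To measure the difficulty of learning the model, let $I_t$ be the sum of $\sigma_{t-1}^2(z)$ over all transitions simulated in episode $t$. For diffusions, the sum is an integral over simulated time. We set
$$\Gamma_T=\sum_{t\le T}(1\wedge I_t).$$

**General results.** We first consider the algorithm without its stopping test.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-2\delta$. Every episode uses at most $4\kappa L$ rollouts and satisfies*
$$p_t^{(o)}\le p^\star\le p(f,\pi_t)\le p_t^{(p)}. \tag{4}$$
*Moreover, with $c_0=2\cdot10^4$, for all $T$,*
$$\sum_{t\le T}\Delta_t^2\le c_0L\big(\beta_T^2\Gamma_T+\log\tfrac1\delta\big),\qquad R_T\le\sqrt{c_0LT\big(\beta_T^2\Gamma_T+\log\tfrac1\delta\big)}.$$

**Corollary 1.** *On the event of Theorem 1, Split-UCRL stops by any episode $T$ such that*
$$T\ge\frac{4c_0L}{\epsilon^2}\big(\beta_T^2\Gamma_T+\log\tfrac1\delta\big).$$
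*It uses at most $4\kappa LT$ rollouts, and its output satisfies (1). The final interval $[p_t^{(o)},p_t^{(p)}]$ contains both $p^\star$ and $p(f,\hat\pi)$.*

**Linear Models.** Let $\Phi(z)$ be a known matrix with $d$ columns and $\|\Phi(z)\|_F\le1$.

- A *linear diffusion* has drift $f(z)=\Phi(z)\theta$ with $\|\theta\|\le B$.
- A *linear chain* is a member $f_\theta$ of a known family, indexed by a finite subset $\Theta$ of the ball of radius $B$ in $\mathbb R^d$. For a known constant $c_\Phi$ and all $\theta,\theta',z$, the family satisfies
$$c_\Phi^{-1}\|\Phi(z)(\theta-\theta')\|\le D(f_\theta,f_{\theta'};z)\le\|\Phi(z)(\theta-\theta')\|. \tag{5}$$

**Corollary 2.** *Under Assumption 1, with probability at least $1-2\delta$, Split-UCRL achieves (1) using*
$$\tilde O\Big(\frac{d\,(d+\log\frac1\delta)\,L^2}{\epsilon^2}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{\kappa\,c_\Phi^2\,d\log\frac{|\Theta|}{\delta}\,L^2}{\epsilon^2}\Big)$$
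*rollouts for linear diffusions and linear chains, respectively.*

Here $\tilde O$ hides logarithms of $B$, $H$ and the displayed expression. Hidden factors thus depend on $p^\star$ only through $\log\log(1/p^\star)$.

**Lower bounds.** The next theorem shows that these rates cannot be improved beyond such factors.

**Theorem 2.** *Let $d,H\ge1$ be integers and $\epsilon\le1/100$. Consider diffusions, with $\kappa=1$ and $k=2$, or chains, with $\kappa\ge4$ and $k=\kappa/2$. In each case there are two families of $2^d$ linear models that satisfy Assumption 1, with $B=1$, $c_\Phi=3$ and $(0.9/k)^H\le p^\star\le k^{-H}$. Suppose a learner uses at most $n$ rollouts and achieves (1) with probability at least $0.9$ on every member of a family.*

*(i) For the first family, even if rollouts may start from arbitrary histories,*
$$n\ge10^{-5}\,\frac{\kappa\,d^2\log^2(1/p^\star)}{\epsilon^2\log^2(2\kappa)}.$$

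*(ii) For the second family, if all rollouts start at the initial state,*
$$n\ge10^{-4}\,\frac{d^2}{p^\star\epsilon^2}.$$

In the minimax sense, restarting from visited states is therefore nearly as powerful as starting anywhere. For bounded $\kappa$, it is exponentially more powerful than not restarting.

## 5. Risk-Sensitive RL Applications

We instantiate Corollary 2 for three criteria. We take $\delta$ and $c_\Phi$ constant and $\log|\Theta|=O(d)$. For chains, Assumption 1 refers to the loss defined in each case. For diffusions, $\kappa=1$ throughout.

### 5.1 Failure Probability

The indicator of a failure event $F$ gives the setting of the introduction. If some policy may never fail, fix a tolerance $p_0\le1/2$ and use $\ell=p_0+(1-p_0)\mathbf 1_F$. Then $p^\star\ge p_0$. After $\tilde O(\kappa d^2\log^2(1/p_0)/\epsilon^2)$ rollouts, the output satisfies
$$\Pr\nolimits^{\hat\pi}(F)\le(1+\epsilon)\inf_\pi\Pr\nolimits^{\pi}(F)+2\epsilon p_0 .$$

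### 5.2 Entropic Risk

For a trajectory cost $C\in[0,1]$ and $\lambda\ge1$, the entropic risk is $\lambda^{-1}\log\mathbb E\,e^{\lambda C}$. Take $\ell=e^{\lambda(C-1)}$, so that $L\le3\lambda$. Relative accuracy $1\wedge\lambda\epsilon$ in (1) gives additive accuracy $\epsilon$ in the risk. This takes
$$\tilde O\big(\kappa d^2(\lambda^2+\epsilon^{-2})\big)$$
rollouts. For diffusions, no exponential factor in $\lambda$ remains.

### 5.3 Conditional Value-at-Risk

By Rockafellar and Uryasev (2000), $\mathrm{CVaR}_q(C)=\min_{v\in[0,1]}\{v+q^{-1}\mathbb E(C-v)_+\}$. Treat $(\pi,v)$ as the policy and take
$$\ell=\tfrac12\big(q+qv+(C-v)_+\big)\in[q/2,1].$$
Then $p^\star=\frac q2(1+\mathrm{CVaR}_q^\star)$, and (1) gives a policy within $2\epsilon$ of the optimal CVaR. This takes $\tilde O(\kappa d^2\log^2(2/q)/\epsilon^2)$ rollouts, so the usual factor $1/q$ becomes $\kappa\log^2(2/q)$.

## 6. Conclusion

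An adversary that restarts the simulator according to a pessimistic model lets an optimistic agent learn rare-failure control to relative accuracy. For linear models, the resulting sample complexity is minimax optimal up to logarithmic factors. It is linear in the largest one-step increase of risk and only polylogarithmic in the overall rarity. Efficient planning, adaptation to an unknown $\kappa$, and empirical evaluation are left open.

---

# Supplementary Material

## A. Relevant Definitions and Results

Let $P$ and $P'$ be laws of a sequence of $n$ observations. Given the past, let $D_i$ be the Hellinger distance between the two conditional laws of observation $i$. Let $r_i$ be their likelihood ratio, meaning the density of the absolutely continuous part of the $P'$-law with respect to the $P$-law. The following estimates use the Hellinger-process method (Jacod and Shiryaev, 2003, Chapters IV–V).

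**Lemma 2.** *With expectations taken under $P$, and $A_i=\sum_{i'\le i}D_{i'}^2$,*

*(a)* $\ \mathbb E\big[1\wedge\sum_i(1-\sqrt{r_i})^2\big]\le6\,\mathrm{Hel}^2(P,P')$;

*(b)* $\ \mathrm{Hel}^2(P,P')\le14\,\mathbb E[1\wedge A_n]$.

*Part (b) also holds for a bounded number of diffusion rollouts under drifts $f$ and $g$, with $A_n$ replaced by the integral of $D^2(f,g;z)$ over all simulated time.*

*Proof.* Let $Z_i=r_1\cdots r_i$. Conditionally on the past, $\sqrt{r_i}$ has mean $1-D_i^2/2$, and $r_i$ has mean at most one. Hence $(1-\sqrt{r_i})^2$ has conditional mean at most $D_i^2$. For every stopping time $\rho\le n$, telescoping gives
$$e(\rho):=2-2\,\mathbb E\sqrt{Z_\rho}=\mathbb E\sum_{i\le\rho}\sqrt{Z_{i-1}}\,D_i^2. \tag{6}$$
Since $\mathbb EZ_\rho\le1$, it follows that
$$\mathbb E(1-\sqrt{Z_\rho})^2\le e(\rho)\le e(n)=\mathrm{Hel}^2(P,P'). \tag{7}$$

(a) Let $\rho$ be the first $i$ with $Z_i<1/4$, or $n$ if there is none. By (7), $P(\rho<n)\le4e(n)$. For $i\le\rho$ we have $\sqrt{Z_{i-1}}\ge1/2$, so (6) gives $\mathbb E\sum_{i\le\rho}(1-\sqrt{r_i})^2\le2e(n)$. Adding the two bounds proves (a).

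(b) Let $\rho$ be the first $i<n$ with $Z_i\ge4$ or $A_{i+1}>1$, or $n$ if there is none. This is a stopping time because $D_{i+1}$ is determined by the first $i$ observations. We have $A_\rho\le1\wedge A_n$, so (6) gives $e(\rho)\le2\,\mathbb E[1\wedge A_n]$. Next,
$$e(n)-e(\rho)\le2\,\mathbb E\big[\sqrt{Z_\rho}\,\mathbf 1\{\rho<n\}\big].$$
If $Z_\rho\ge4$, then $\sqrt{Z_\rho}\le2(1-\sqrt{Z_\rho})^2$. If $Z_\rho<4$ and $\rho<n$, then $A_n\ge1$. Using (7),
$$e(n)\le5e(\rho)+4P(A_n\ge1)\le14\,\mathbb E[1\wedge A_n].$$

For diffusions, concatenate the rollouts in time. The likelihood ratio $Z$ is the stochastic exponential of $\int\langle g-f,dW\rangle$. By Itô's formula, $\sqrt Z$ has drift $-\frac18\sqrt Z\|g-f\|^2=-\frac12\sqrt Z D^2$. Thus (6) holds with an integral in place of the sum. The same argument applies with $\rho$ the first time at which $Z=4$ or $A=1$. ∎

**Lemma 3.** *Let $(g,\pi)$ be $\kappa$-gradual with trajectory law $P$ and $M_0>0$, and let $dQ=(\ell/M_0)\,dP$. Run $\mathrm{Split}(g,\pi)$ on a simulator that follows $g$. With probability at least $1/2$, all $K$ stages are accepted. Conditionally on this event, the final checkpoint has law $Q$.*

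*Proof.* Let $P_j$ be the conditional law of stage $j$ given the history up to $\tau_{j-1}$. Between $\tau_{j-1}$ and $\tau_j$, excluding the latter, the committor is below $2M_{\tau_{j-1}}$. Graduality, or continuity in the diffusion case, gives $M_{\tau_j}\le2\kappa M_{\tau_{j-1}}$ almost surely. The truncation in $\alpha_j$ is therefore inactive, and
$$\prod_{j\le K}(2\kappa\alpha_j)=M_H/M_0=\ell/M_0\qquad P\text{-a.s.}$$
Accepted checkpoints have $M>0$. By optional stopping, the acceptance probability from almost every such checkpoint is exactly $\gamma=1/(2\kappa)$.

Remove the cap on the number of iterations, and let $n_j$ be the number of attempts at stage $j$. The joint law of $(n_1,\dots,n_K)$ and the final checkpoint is
$$\prod_{j\le K}(1-\gamma)^{n_j-1}\alpha_j\,dP_j=\Big[\prod_{j\le K}(1-\gamma)^{n_j-1}\gamma\Big]\,dQ .$$
So the final checkpoint has law $Q$ and is independent of the counts. The total count has mean $2\kappa K$. By Markov's inequality, it is at most $4\kappa K$ with probability at least $1/2$. ∎

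## B. Proofs from Section 4.4

*Proof of Lemma 1.* Let $P_j$ and $P_j'$ be the conditional laws of stage $j$ under $g$ and $g'$. Both use the stopping times defined by $g$. Let $\bar r_j$ be the likelihood ratio of $P'_j$ with respect to $P_j$. Because $\tau_K=H$, the stages make up the whole trajectory, so
$$p(g',\pi)\ge\mathbb E_P\Big[\ell\prod_j\bar r_j\Big]=p(g,\pi)\,\mathbb E_Q\Big[\prod_j\bar r_j\Big].$$
With $S=\sum_{j\le K}(1-\sqrt{\bar r_j})^2$, we obtain
$$
\begin{aligned}
1-\frac{p(g',\pi)}{p(g,\pi)}
&\le\mathbb E_Q\Big[1\wedge\sum_j(1-\bar r_j)_+\Big] &&\text{(8a)}\\
&\le\mathbb E_Q\big[1\wedge2\sqrt{KS}\big] &&\text{(8b)}\\
&\le2\sqrt{K\,\mathbb E_Q[1\wedge S]}. &&\text{(8c)}
\end{aligned}
$$
Step (8a) uses $\prod_j(1-x_j)\ge1-\sum_jx_j$ for $x_j\in[0,1]$. Step (8b) uses $(1-r)_+\le2|1-\sqrt r|$ and the Cauchy–Schwarz inequality. Step (8c) uses $K\ge1$ and Jensen's inequality.

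Now view the output of $\mathrm{Split}(g,\pi)$ as a sequence of $\lfloor4\kappa K\rfloor$ observations. Each is one rollout with its acceptance decision, and we pad with empty observations after termination. The acceptance rule is the same under both models. So the likelihood ratio $r_i$ of an attempt at stage $j$ is $\bar r_j$, evaluated on that attempt.

If all stages are accepted, then $\sum_i(1-\sqrt{r_i})^2$ contains every term of $S$, evaluated on the final checkpoint. Lemma 3 and Lemma 2(a) give
$$\tfrac12\,\mathbb E_Q[1\wedge S]\le\mathbb E_{\mathsf P^g}\Big[1\wedge\sum_i(1-\sqrt{r_i})^2\Big]\le6\,\mathrm{Hel}^2(\mathsf P^g,\mathsf P^{g'}).$$
Substituting into (8c) proves the lemma. ∎

*Proof of Theorem 1.* Condition on the first $t-1$ episodes, write $\mathbb E_t$ for the conditional expectation, and suppose that $f\in\mathcal M_t$. Then $f$ is feasible in (2a) and, by Assumption 1, in (2b). This proves (4). In particular $p_t^{(p)}\ge p^\star$, so the episode has $K\le L$ stages and at most $4\kappa L$ rollouts.

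Let $\mathsf P$, $\mathsf P^{(o)}$ and $\mathsf P^{(p)}$ be the laws of the output of $\mathrm{Split}(f_t^{(p)},\pi_t)$ under $f$, $f_t^{(o)}$ and $f_t^{(p)}$. Put $U_t=1\wedge4\beta_t^2I_t$. Then
$$
\begin{aligned}
\Delta_t^2&\le48L\,\mathrm{Hel}^2(\mathsf P^{(p)},\mathsf P^{(o)}) &&\text{(9a)}\\
&\le96L\big(\mathrm{Hel}^2(\mathsf P,\mathsf P^{(p)})+\mathrm{Hel}^2(\mathsf P,\mathsf P^{(o)})\big) &&\text{(9b)}\\
&\le2688\,L\;\mathbb E_t[U_t]. &&\text{(9c)}
\end{aligned}
$$
Step (9a) is Lemma 1, and (9b) is the triangle inequality. For (9c), apply Lemma 2(b) under the true law $\mathsf P$, now taking single transitions and acceptance decisions as the observations. The decisions contribute nothing. Each transition contributes $D^2(f,g;z)\le4\beta_t^2\sigma_{t-1}^2(z)$, for either model $g$, because both lie in $\mathcal M_t$.

For $u\in[0,1]$ we have $e^{-u}\le1-(1-e^{-1})u$. Hence $\exp\sum_{t\le T}\big((1-e^{-1})\mathbb E_tU_t-U_t\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $T$,
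$$\sum_{t\le T}\mathbb E_tU_t\le1.6\Big(\sum_{t\le T}U_t+\log\tfrac1\delta\Big)\le6.4\big(\beta_T^2\Gamma_T+\log\tfrac1\delta\big).$$
Intersect this event with that of Assumption 2 and sum (9c). Since $2688\cdot6.4\le c_0$, the bound on $\sum_t\Delta_t^2$ follows. Finally, (4) gives $1-p^\star/p(f,\pi_t)\le\Delta_t$, and the Cauchy–Schwarz inequality bounds $R_T$. ∎

*Proof of Corollary 1.* If (3) fails, then $\Delta_t>\epsilon/(1+\epsilon)\ge\epsilon/2$. If it failed for all $t\le T$, we would have $\sum_{t\le T}\Delta_t^2>T\epsilon^2/4$, contradicting Theorem 1. When (3) holds, (4) gives the remaining claims. ∎

## C. Linear Dynamical Models

We adapt the method of mixtures (Abbasi-Yadkori et al., 2011) and the standard likelihood-ratio argument. Write $\int_{\le t}$ for the integral over all time simulated in the first $t$ episodes, or the corresponding sum for chains. Define
$$V_t=B^{-2}\mathrm{Id}+\int_{\le t}\Phi^\top\Phi,\qquad\sigma_t(z)=\|\Phi(z)V_t^{-1/2}\|_F .$$
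For both model types, $D(f_\theta,f_{\hat\theta};z)\le\sigma_t(z)\|\hat\theta-\theta\|_{V_t}$. Assumption 2 therefore holds with $\mu_t=f_{\hat\theta_t}$ once $\|\hat\theta_t-\theta\|_{V_t}\le\beta_{t+1}$.

**Lemma 4.** *With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta\|_{V_t}\le\beta_{t+1}$ for all $t\ge0$ in each of the following cases.*

*(a) Linear diffusions, with $\hat\theta_t=V_t^{-1}\int_{\le t}\Phi^\top dY$ and $\beta_{t+1}=1+\sqrt{\log\det(B^2V_t)+2\log(1/\delta)}$.*

*(b) Linear chains, with $\hat\theta_t$ the maximum-likelihood estimate and $\beta_{t+1}^2=4+2c_\Phi^2\log(|\Theta|/\delta)$.*

*Proof.* (a) Let $N_t=\int_{\le t}\Phi^\top dW$. For each $x\in\mathbb R^d$, the process $\exp\big(\langle x,N_t\rangle-\frac12\int_{\le t}\|\Phi x\|^2\big)$ is a nonnegative supermartingale. Averaging over $x\sim\mathcal N(0,B^2\mathrm{Id})$ gives the supermartingale
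$$\det(B^2V_t)^{-1/2}\exp\big(\tfrac12\|N_t\|^2_{V_t^{-1}}\big).$$
By Ville's inequality, with probability at least $1-\delta$, we have $\|N_t\|_{V_t^{-1}}\le\beta_{t+1}-1$ for all $t$. The claim follows from $\hat\theta_t-\theta=V_t^{-1}(N_t-B^{-2}\theta)$ and $B^{-2}\|\theta\|_{V_t^{-1}}\le1$.

(b) For $\theta'\in\Theta$, let $Z_t(\theta')$ be the likelihood ratio of the data against $\theta$. Since $1-D^2/2\le e^{-D^2/2}$, the process
$$\sqrt{Z_t(\theta')}\,\exp\Big(\tfrac12\int_{\le t}D^2(f_\theta,f_{\theta'};z)\Big)$$
is a nonnegative supermartingale. With probability at least $1-\delta$, it stays below $|\Theta|/\delta$ for all $t$ and $\theta'$. As $Z_t(\hat\theta_t)\ge1$, we get $\int_{\le t}D^2(f_\theta,f_{\hat\theta_t};z)\le2\log(|\Theta|/\delta)$. Now apply (5) and $\|\hat\theta_t-\theta\|\le2B$. ∎

*Proof of Corollary 2.* We have $I_t=\operatorname{tr}\big(V_{t-1}^{-1}(V_t-V_{t-1})\big)$, so
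$$\det V_t/\det V_{t-1}\ge1+I_t\ge2^{1\wedge I_t}.$$
On the event of Theorem 1, the first $T$ episodes simulate a total time of at most $4\kappa LHT$. The arithmetic–geometric mean inequality then gives
$$\Gamma_T\le\log_2\det(B^2V_T)\le d\log_2(1+4B^2\kappa LHT/d).$$
By Lemma 4, $\beta_T^2\Gamma_T+\log(1/\delta)$ is at most $d(d+\log(1/\delta))$ for diffusions, and $c_\Phi^2d\log(|\Theta|/\delta)$ for chains, up to a factor polylogarithmic in $B\kappa LHT$. Solve the condition of Corollary 1 for $T$ and multiply by $4\kappa L$. ∎

## D. Proof of the Lower Bounds

We embed the hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24) in a sequence of hurdles.

**Construction.** The actions are $a\in[-1,1]^d$, and $\Pi$ consists of the constant policies with $a\in\{\pm1\}^d$. The learner may use and output any policy. There are $H$ periods of unit length, each of which the trajectory may *pass*. The loss is one if it passes all of them, and zero otherwise.

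Call a period *informative* if it is among the last $J$ periods and all earlier ones were passed. The first family has $J=H$ and the second has $J=1$. Put $x=10\epsilon/J\le1/10$. For $s\in\{\pm1\}^d$, define
$$u_s(a)=x\langle s,a\rangle/d .$$
In model $f_s$, let $u=u_s(a)$ during informative periods and $u=0$ otherwise.

- The chain emits a Bernoulli$((1+u)/k)$ bit and passes if the bit is one.
- The diffusion follows $dY=u\,dh+dW$ and passes if its increment over the period is positive.

Take $\theta=xs/\sqrt d$, and let $\Phi$ vanish outside informative periods. The diffusion is linear with $\Phi=a^\top/\sqrt d$. For the chain, two Bernoulli parameters $w,w'\in[0.9/k,1.1/k]$ have
$$D^2=\frac{(w-w')^2}{(\sqrt w+\sqrt{w'})^2}+\frac{(w-w')^2}{(\sqrt{1-w}+\sqrt{1-w'})^2}\in\Big[\frac k{4.4},\,k\Big](w-w')^2 .$$
So (5) holds with $\Phi=a^\top/\sqrt{dk}$ and $c_\Phi=3$. One step multiplies the chain's committor by at most $k/0.9\le\kappa$, so Assumption 1 holds.

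Let $p_0=k^{-H}$, and let $\Psi$ be the standard normal distribution function. The action $-s$ is optimal. It gives $p^\star=p_0(1-x)^J$ for the chain and $p^\star=p_0(2\Psi(-x))^J$ for the diffusion. Put $b=1$ for the chain and $b=\sqrt{2/\pi}$ for the diffusion. Concavity of $\log$ and of $\log\Psi$ gives the upper bound in
$$0.9^Jp_0\le p^\star\le p_0e^{-bJx}, \tag{10}$$
and the lower bound follows from $x\le1/10$.

**A good policy reveals $s$.** We claim that every policy $\pi$ has a vector $\bar a\in[-1,1]^d$, independent of $s$, such that
$$\log\big(p(f_s,\pi)/p_0\big)\ge bJ\,u_s(\bar a)-Jx^2 . \tag{11}$$
For the chain, let $\bar a$ be the average of the last $J$ actions along the all-ones trajectory, and use $\log(1+u)\ge u-u^2$.

For the diffusion, let $\mathbb E_0$ denote expectation under Wiener measure, and let $Q_0$ be Wiener measure conditioned on $\ell=1$. Girsanov's theorem and Jensen's inequality give
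$$\log\big(p(f_s,\pi)/p_0\big)\ge\mathbb E_{Q_0}\int_{H-J}^Hu_s(a_h)\,dY_h-Jx^2/2 .$$
In period $j$, the Wiener committor is either zero or $2^{-(H-j)}\Psi\big((Y_h-Y_{j-1})/\sqrt{j-h}\big)$. The latter is increasing in $Y_h$, so Itô's formula gives $\ell=p_0+\int\zeta\,dY$ with $\zeta\ge0$. By the Itô isometry, every bounded progressive process $v$ satisfies
$$\mathbb E_{Q_0}\int_{H-J}^Hv\,dY=p_0^{-1}\,\mathbb E_0\int_{H-J}^Hv\,\zeta\,dh .$$
For $v\equiv1$, the left side equals $bJ$. Hence $\bar a=(bJp_0)^{-1}\mathbb E_0\int_{H-J}^Ha_h\zeta_h\,dh$ is a convex combination of actions, and (11) follows.

Define $\hat s_i=-\operatorname{sign}(\bar a_i)$ from the output policy, breaking ties arbitrarily. Let $\mathrm{err}$ be the fraction of coordinates with $\hat s_i\ne s_i$. Then
$$u_s(\bar a)+x=\frac xd\sum_i(1+s_i\bar a_i)\ge x\cdot\mathrm{err}.$$
If (1) holds, then (10) and (11) give $\epsilon\ge bJx\cdot\mathrm{err}-Jx^2$. Thus $\mathrm{err}\le(0.1+x)/b\le0.26$. A learner that succeeds with probability $0.9$ therefore has $\mathbb E_s[\mathrm{err}]\le0.36$ for every $s$.

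Average over $s$ and over the coordinates. There are then $s,s'$ that differ in a single coordinate and whose error probabilities on that coordinate sum to at most $0.72$. Their transcript laws have total variation distance at least $0.28$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.15$.

**Each rollout reveals little.** The two models differ only in informative periods, where $|u_s-u_{s'}|\le2x/d$. For the chain, one such step has divergence at most its $\chi^2$-divergence, which is at most
$$\frac{(2x/(dk))^2}{(0.9/k)\cdot0.45}\le\frac{10x^2}{kd^2}.$$
For the diffusion, the divergence per unit time is at most $2x^2/d^2\le10x^2/(kd^2)$. Suppose each rollout spends expected time at most $\bar h$ in informative periods, given the past. The chain rule then yields
$$0.15\le\frac{10x^2}{kd^2}\,n\bar h,\qquad\text{that is,}\qquad n\ge1.5\cdot10^{-4}\,\frac{kd^2J^2}{\bar h\,\epsilon^2}. \tag{12}$$

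For part (i), $J=H$. Under any policy, a full period is passed with probability at most $0.55$. From any starting history we may thus take $\bar h=1+1/0.45\le4$. By (10), $H\ge\log(1/p^\star)/\log(2k)$. For both model types, this gives
$$kH^2\ge\frac{\kappa\log^2(1/p^\star)}{2\log^2(2\kappa)}.$$
Substituting into (12) proves (i).

For part (ii), $J=1$. A rollout from the initial state reaches the informative period with probability at most $k^{-(H-1)}$. So we may take $\bar h=kp_0\le kp^\star/0.9$. Substituting into (12) proves (ii). ∎
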